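# Fairness-Aware Online Meta-learning at Every Round: The Exact Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness-aware online meta-learning has two goals: (1) to compete with the best initialization in hindsight, after that initialization is adapted to each task, and (2) to keep the adapted models fair. The post-adaptation loss is not convex in general. The existing analysis makes it convex through strong convexity, Lipschitz Hessians and a single small inner step, and it controls fairness only on average over time.

We settle the problem for all $\beta$-smooth convex losses and any number of inner steps, with linear parity constraints enforced at every round. Suppose the learner may evaluate $N$ gradients of a task before deploying a model. Under exact parity, the dimension-free minimax regret per task is exactly
$$\frac{\beta D^2}{2}\Big[\frac1{\vartheta_N^2}-q^2\Big]_+ .$$
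Here $q=\prod_i(1-\eta_i\beta)$ is determined by the comparator's stepsizes, $D$ bounds the distance from its initialization to the task optima, and $\vartheta_N$ is the constant of the optimized gradient method. When $q\vartheta_N\ge1$, a Hessian-free algorithm has no fairness violation and $O(\sqrt T)$ regret, or $O(\log T)$ under strong convexity. Relaxing parity makes the problem harder: with any positive tolerance, no finite $N$ gives dimension-free sublinear regret against gradient adaptation, and the optimal regret per task is $\Theta(1/N^2)$.

## 1 Introduction

A lender or an employer meets applicants in batches, and the population changes from one batch to the next. A useful model must adapt to each batch quickly. It must also be fair within each batch, since favoring a group next year does not help those rejected today.

Two lines of work address these needs. Online meta-learning [2] learns an initialization from which a few gradient steps fit the next task. Online learning with long-term constraints [5] keeps the accumulated constraint violation sublinear. Zhao, Chen and Thuraisingham [1] joined them in the algorithm FFML, for which they state $O(\log T)$ regret and $O(\sqrt{T\log T})$ violation. They closed by asking for fairness at each round and for guarantees in changing environments.

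A more basic question comes first: when can the best adapted initialization be matched at all? The map $\theta\mapsto f(\theta-\eta\nabla f(\theta))$ need not be convex when $f$ is. The analyses in [1, 2] treat one step, assume $\mu$-strong convexity and a $\rho$-Lipschitz Hessian, and impose a condition of the form $\eta\le\min\{1/(2\beta),\,\mu/(8\rho G)\}$. This excludes every positive stepsize when $\mu=0$. It also does not cover the three to five inner steps used in the experiments of [1].

We answer this question by letting the learner choose its own adaptation rule and counting the gradients it uses. The comparator's loss always lies above a certain Moreau envelope. Accelerated adaptation can get below that envelope, and we show that a learner in high dimension can do no better. The main contributions are as follows.

- **An algorithm that is fair at every round.** Under exact parity it has sublinear static and dynamic regret whenever $q\vartheta_N\ge1$. A single gradient suffices against any number of comparator steps of total size at most $1/(2\beta)$.
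- **A matching lower bound.** It has the exact constant and holds for randomized learners. With one gradient on each side, sublinear regret is possible if and only if $\eta\le1/(2\beta)$. Matching $k$ steps of size $1/(2\beta)$ takes about $\sqrt2\cdot2^k$ gradients.
- **The cost of a fairness tolerance.** With a positive tolerance, $O(\sqrt T)$ regret against one gradient step takes $\Theta(T^{1/4})$ gradients per task. Against an exactly solved proximal inner problem with one constraint, $O(\log T)$ gradients suffice.

## 2 Related Work

**Fairness-aware online meta-learning** was introduced in [1] and extended to interval regret in [4]. Both bound a sum of constraint values over time. Work on adversarial constraints [6] bounds the sum of their positive parts, but against one fixed model that is feasible in all rounds. Our comparator adapts to every task.

**Meta-learning** of an initialization was popularized by MAML [3]. Outside the convex regime of [2], Zhuang et al. [7] bound a local regret that measures stationarity. Khodak et al. [8] and Denevi et al. [9] compete with upper bounds on the adapted loss. Moreau envelopes serve as a substitute objective in [10, 11], and [11] shows that the true objective of proximal adaptation [12] can be nonconvex and nonsmooth. To our knowledge, the comparison between these objectives in Theorem 1 and the resulting minimax characterization are new. Our outer update is in the spirit of Reptile [13].

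**Exact complexity of smooth convex minimization** supplies several of our tools. The inner loop is the optimized gradient method of Kim and Fessler [14], which Drori [15] proved optimal for a single task. We analyze it with a potential of the kind used by Güler [16]; see [17] for related dual certificates. Our lower bound uses a randomized version of Drori's chain, a wall function as in [19], and a maximum over nearly orthogonal vectors as in [20]. The new step is to combine them so that one fixed initialization adapts well to every task while the learner cannot locate it.

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_C$ for projection onto $C$, $[a]_+=\max\{a,0\}$, and $\mathcal B=\{\theta\in\mathbb R^d:\|\theta\|\le R\}$. Set $a_0=0$ and, for $i,N\ge1$,
$$a_i=\frac{1+\sqrt{1+4a_{i-1}^2}}2,\qquad \vartheta_N=\frac{1+\sqrt{1+8a_N^2}}2 .$$
Then
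$$a_i^2-a_i=a_{i-1}^2,\qquad \vartheta_N^2-\vartheta_N=2a_N^2,\qquad a_N\ge (N+1)/2. \tag{1}$$
We have $\vartheta_1=2$, $\vartheta_2\approx2.84$, $\vartheta_3\approx3.64$, and $\vartheta_N\sim N/\sqrt2$.

### 3.2 Fairness-Aware Constraints

The constraint in [1] bounds the decision boundary covariance [21], which is the covariance between the protected attribute and the model's score. For a linear score it is linear in the parameters, and it can be computed without labels.

**Definition 1 (Fair set).** Task $t$ has a matrix $A_t\in\mathbb R^{m\times d}$ with $m<d$, one row for each parity constraint. For a tolerance $\epsilon\ge0$, its fair set is
$$C_t=\{w:\|A_tw\|_\infty\le\epsilon\}.$$
We call the case $\epsilon=0$ *exact parity*.

Let $V_t=\ker A_t$, and let $P_t$ be the orthogonal projector onto $V_t$. Then $C_t=V_t+K_t$, where $K_t=C_t\cap V_t^\perp$. Let $r$ bound the norm of every point of every $K_t$. For a single row of unit norm, $r=\epsilon$.

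### 3.3 Settings and Problem Formulation

Task $t$ has a loss $f_t:\mathbb R^d\to\mathbb R$. The comparator's base learner starts at $x_0=\Pi_{C_t}\theta$, takes $k\ge1$ prescribed steps, and returns $\mathcal Alg_t(\theta)=x_k$. Each step is of one of two kinds.

| Step | $x_i$ | Factor $\tau_i$ |
|---|---|---|
| gradient, $0<\eta_i<1/\beta$ | $\Pi_{C_t}(x_{i-1}-\eta_i\nabla f_t(x_{i-1}))$ | $1-\eta_i\beta$ |
| proximal, $\eta_i>0$ | $\arg\min_{x\in C_t}f_t(x)+\lVert x-x_{i-1}\rVert^2/(2\eta_i)$ | $1/(1+\eta_i\beta)$ |

Its *contraction factor* is $q=\prod_{i=1}^k\tau_i$. If the learner deploys $w_1,\dots,w_T$, its regret against an initialization $\theta\in\mathcal B$ is
$$\mathrm{Regret}_T(\theta)=\sum_{t=1}^T f_t(w_t)-\sum_{t=1}^T f_t(\mathcal Alg_t(\theta)). \tag{2}$$
The learner is *fair at every round* if $w_t\in C_t$ for all $t$. We measure task similarity by $D_t(\theta)$, the distance from $\theta$ to the set of minimizers of $f_t$ on $C_t$.

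**Remarks.** The benchmark in (2) is the actual adapted loss, as in [1, 2]. Adaptation uses exact gradients of $f_t$, and Corollary 2 treats sampled support sets. Unlike [2], we do not allow an adaptation loss unrelated to $f_t$.

## 4 Methodology

An oracle call returns the value and gradient of a loss at one point. A learner with *budget* $N$ follows this protocol.

- **Step 1:** The matrix $A_t$ is revealed.
- **Step 2:** The learner makes at most $N$ oracle calls to $f_t$.
- **Step 3:** It deploys $w_t$ and incurs the loss $f_t(w_t)$.
- **Step 4:** It may examine $f_1,\dots,f_t$ further to update its prior.

### 4.1 The Accelerated Fair Meta-Learner (AFML)

For $N=1$ and exact parity, the whole method is
$$x=P_t\theta_t,\qquad w_t=x-\tfrac{3}{2\beta}P_t\nabla f_t(x),\qquad \theta_{t+1}=\Pi_{\mathcal B}\Big(\theta_t-\alpha P_t\tfrac{\nabla f_t(x)+\nabla f_t(w_t)}2\Big).$$
It takes one long step inside the fair subspace. It then updates the prior with the average of the gradients before and after adaptation.

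### 4.2 An Efficient Algorithm

We describe the general method for $\beta=1$; otherwise it is run on $f_t/\beta$. Put $\omega_i=2a_i$ for $i\le N$, $\omega_{N+1}=\vartheta_N$, and $\Omega_i=\sum_{j\le i}\omega_j$. By (1), $\Omega_i=2a_i^2$ for $i\le N$ and $\Omega_{N+1}=\vartheta_N^2$.

**Algorithm 1 (AFML, exact parity).** Start with $\theta_1=0$. In round $t$:

1. Set $v_0=z_0=P_t\theta_t$.
2. For $i=1,\dots,N+1$:
   - set $x_i=(\Omega_{i-1}z_{i-1}+\omega_iv_{i-1})/\Omega_i$;
   - if $i=N+1$, deploy $w_t=x_i$;
   - set $g_i=P_t\nabla f_t(x_i)$, $z_i=x_i-g_i$ and $v_i=v_{i-1}-\omega_ig_i$.
3. Set $\bar g_t=\vartheta_N^{-2}\sum_i\omega_ig_i$ and $\theta_{t+1}=\Pi_{\mathcal B}(\theta_t-\alpha\bar g_t)$.

The algorithm uses one oracle call after deployment and keeps no task buffer.

**Strongly convex variant.** For $\mu$-strongly convex losses, put $\nu=\mu/(1+\mu\vartheta_N^2)$, $\bar z=\vartheta_N^{-2}\sum_i\omega_iz_i$ and $M_t=I+\sum_{j\le t}P_j$. Replace the update of $\theta_t$ by
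$$\tilde g_t=(1-\nu\vartheta_N^2)\bar g_t+\nu(v_0-\bar z),\qquad \theta_{t+1}=\Pi^{M_t}_{\mathcal B}\big(\theta_t-\nu^{-1}M_t^{-1}\tilde g_t\big), \tag{3}$$
where the projection is in the norm defined by $M_t$.

**Variant for $\epsilon>0$.** Replace the inner loop by the accelerated scheme of [18]. Start from $u_0=v_0=P_t\theta_t$ and, for $i=1,\dots,N$, set
$$x_i=(1-\tfrac1{a_i})u_{i-1}+\tfrac1{a_i}v_{i-1},\quad v_i=\Pi_{C_t}(v_{i-1}-a_i\nabla f_t(x_i)),\quad u_i=(1-\tfrac1{a_i})u_{i-1}+\tfrac1{a_i}v_i. \tag{4}$$
Deploy $w_t=u_N$ and use $\bar g_t=a_N^{-2}\sum_ia_iP_t\nabla f_t(x_i)$.

Every variant is fair at every round by construction.

## 5 Analysis

**Assumption 1.** Each $f_t$ is convex and has a $\beta$-Lipschitz gradient.

Let $G$ bound the norms of the projected gradients that the algorithm evaluates. A Lipschitz constant of the losses will do. Under exact parity, so will $\beta(2R+D)$ if some $\theta\in\mathcal B$ has $D_t(\theta)\le D$ for all $t$ (Appendix B).

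The first theorem takes the place of convexity of the meta-objective.

**Theorem 1 (Convex minorant).** *Let $h$ be convex and $\beta$-smooth on a Euclidean space. Let $x_k$ be obtained from $x_0$ by unconstrained gradient and proximal steps with contraction factor $q$. Then*
$$h(x_k)\ \ge\ \min_w\Big\{h(w)+\frac{\beta\|w-x_0\|^2}{2(q^{-2}-1)}\Big\}.$$

The right side is convex in $x_0$. For a Lagrangian $h=f+\sum_i\lambda_ig_i$ it is also concave in $\lambda$, which is the structure sought in [1, Theorem 1].

**Theorem 2 (Upper bounds).** *Let $\epsilon=0$ and let Assumption 1 hold.*

*(a) With $\alpha=R/(G\sqrt T)$, AFML satisfies, for every $\theta\in\mathcal B$,*
$$\mathrm{Regret}_T(\theta)\le\frac\beta2\big[\vartheta_N^{-2}-q^2\big]_+\sum_{t=1}^TD_t(\theta)^2+RG\sqrt T .$$
*If $q\vartheta_N\ge1$, the first term is absent and minimizers need not exist.*

*(b) The same bound holds against any sequence of initializations in $\mathcal B$ with path length at most $\mathcal P$, if $R$ is replaced by $\sqrt{R^2+4R\mathcal P}$ in $\alpha$ and in the last term.*

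*(c) If the losses are $\mu$-strongly convex and $q\vartheta_N\ge1$, then variant (3) satisfies*
$$\mathrm{Regret}_T(\theta)\le\frac{\mu R^2}2+\frac{(m+1)G^2}2\Big(\frac1\mu+\frac{\vartheta_N^2}\beta\Big)\log(T+1).$$

For the lower bounds, call a possibly randomized learner *$c$-restricted* if at least one of the following holds.

- **(I)** The horizon satisfies $T\le cd$. The learner may be given all of $f_t$ after round $t$, and its computation is unlimited.
- **(II)** The learner sees the losses only through the oracle and makes at most $e^{cd}$ calls in total. The horizon is arbitrary.

Some such condition is needed. In fixed dimension, a learner that can run the comparator's steps could apply exponential weights to an exponentially large net of initializations.

**Theorem 3 (Lower bound).** *Let $\epsilon=0$, $D>0$ and $0<\delta<1/5$. There is $c=c(N,\delta)>0$ such that the following holds for $d\ge1/c$. For every $c$-restricted learner with budget $N$, fair or not, there are $3\beta D$-Lipschitz tasks satisfying Assumption 1, and a point $\theta$ with $\|\theta\|\le13D/\sqrt\delta$ and all $D_t(\theta)\le D$, such that*
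$$\mathbb E\,\mathrm{Regret}_T(\theta)\ge\frac{\beta D^2T}2\Big(\frac{1-5\delta}{\vartheta_N^2}-q^2\Big).$$

Theorems 2(a) and 3 determine the value of the problem. When $q\vartheta_N\ge1$, zero losses supply the matching lower bound.

**Corollary 1 (Exact minimax regret).** *Under exact parity,*
$$\sup_R\ \limsup_{T\to\infty}\ \sup_d\ \inf_{\text{learner}}\ \sup_{\text{tasks},\,\theta}\ \frac{\mathbb E\,\mathrm{Regret}_T(\theta)}T=\frac{\beta D^2}2\big[\vartheta_N^{-2}-q^2\big]_+ .$$
*The infimum is over learners with budget $N$ that are fair at every round. The last supremum is over tasks satisfying Assumption 1 and $\theta\in\mathcal B$ with all $D_t(\theta)\le D$. Hence dimension-free sublinear regret is possible if and only if $q\vartheta_N\ge1$.*

**Corollary 2 (Sampled support sets).** *Let $\epsilon=0$ and $N=1$, and let the comparator take one gradient step with $\eta\le1/(2\beta)$. Suppose both adapt with an unbiased gradient estimate of variance at most $\sigma^2/n$, and AFML computes its outer update from the full task after the round. On any fixed task sequence, its expected regret is at most $RG\sqrt T+9\sigma^2T/(8\beta n)$.*

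We now allow a positive tolerance, as in [1].

**Theorem 4 (The cost of tolerance).** *Let $\epsilon>0$ and let Assumption 1 hold.*

*(a) If $N+1\ge3/q$, then variant (4) with $\alpha=R/(G\sqrt T)$ satisfies*
$$\mathrm{Regret}_T(\theta)\le\frac{16\beta r^2T}{q^2(N+1)^2}+RG\sqrt T .$$

*(b) Suppose the comparator begins with a gradient step, and put $p=(2/\eta_1-\beta)r$. There is $c=c(N,\eta_1\beta)>0$ such that the following holds for $d\ge1/c$. For every $c$-restricted learner with budget $N$, there are $(4r/\eta_1)$-Lipschitz tasks with one constraint of unit norm, and a point $\theta$ with $\|\theta\|\le24r$, such that*
$$\mathbb E\Big[\mathrm{Regret}_T(\theta)+p\sum_{t=1}^T\big(|A_tw_t|-\epsilon\big)\Big]\ge\frac{(\eta_1\beta)^2\,\beta r^2T}{5\vartheta_N^2}.$$

*(c) Suppose $m=1$, the losses are $G$-Lipschitz, and the comparator takes a single proximal step. Then some learner with budget $O(\log T)$ is fair at every round and has regret at most $RG\sqrt T+1$. The implied constant does not depend on $d$.*

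**Regret Discussion.** Theorem 2(c) gives logarithmic regret, the order stated in [1], with no violation, no Hessian assumption and multi-step comparators. Theorem 2(b) covers changing environments.

Of the two stepsize conditions in [1, 2], the one involving $\mu$ and $\rho$ can be removed by changing the learner's step. The condition $\eta\le1/(2\beta)$ is exactly $q\vartheta_1\ge1$, so it is sharp for learners that use one gradient.

Theorem 4(b) applies even to learners that satisfy only a long-term constraint. In its instance, $\theta$ and its unprojected gradient step are both fair. For $k=1$ the comparator is therefore the base learner of [1] with multiplier zero. This does not contradict [1], whose curvature assumptions exclude the instance. It shows that no learner with a fixed budget extends that guarantee to smooth convex losses with dimension-free bounds.

The proofs are in Appendices A–D.

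## 6 Conclusion and Future Work

Under exact parity, the single inequality $q\vartheta_N\ge1$ decides whether the best adapted initialization can be matched, and fairness at every round adds nothing to the minimax regret. With a tolerance, gradient adaptation leaves a regret of order $1/N^2$ per task.

Three questions remain open. The bounds in Theorem 4(a,b) match in $r$ and $N$, but not in their dependence on the stepsizes. For sampled support sets we have proved only an upper bound. Finally, strong convexity may move the threshold, since our hard instances are not strongly convex.

## A Proof of Theorem 1

In all appendices we take $\beta=1$ and write $\vartheta=\vartheta_N$. The general case follows by dividing the losses by $\beta$.

We use a standard fact [22]. If $h$ is convex and 1-smooth, then $h^*-\frac12\|\cdot\|^2$ is convex, and its conjugate $\psi$ satisfies
$$h(x)=\min_u\{\psi(u)+\tfrac12\|x-u\|^2\}.$$
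The minimum is attained at $z=x-\nabla h(x)$, and $\nabla h(x)\in\partial\psi(z)$. The functions $h$ and $\psi$ have the same minimizers. For $0<s\le1$ define
$$E_s(x)=\min_u\{\psi(u)+\tfrac{s^2}2\|x-u\|^2\}.$$
Then $E_1=h$. Composing the two minimizations gives, for $s<1$,
$$E_s(x)=\min_w\Big\{h(w)+\frac{\|w-x\|^2}{2(s^{-2}-1)}\Big\}. \tag{5}$$

Consider one step from $x$ to $x^+$ with factor $\tau$. There are a point $z$ and a number $b\ge\tau$ with
$$x^+-z=\tau(x-z),\qquad b(x-z)\in\partial\psi(z).$$
For a gradient step, take $z=x-\nabla h(x)$ and $b=1$. For a proximal step, take $z=x^+-\nabla h(x^+)$ and $b=\tau$, using $x-x^+=\eta\nabla h(x^+)$.

We claim that $E_s(x^+)\ge E_{s\tau}(x)$. Fix $u$ and put $\pi=\langle x-z,u-z\rangle$, so that
$$\|x^+-u\|^2=\tau^2\|x-z\|^2-2\tau\pi+\|u-z\|^2 .$$
If $\pi\ge0$, the subgradient inequality gives
$$\psi(u)+\tfrac{s^2}2\|x^+-u\|^2\ge\psi(z)+\tfrac{s^2\tau^2}2\|x-z\|^2+(b-s^2\tau)\pi\ge E_{s\tau}(x).$$
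If $\pi<0$, then
$$\|x^+-u\|^2\ge\tau^2\big(\|x-z\|^2-2\pi+\|u-z\|^2\big)=\tau^2\|x-u\|^2,$$
and the same lower bound $E_{s\tau}(x)$ follows. This proves the claim.

Iterating, $h(x_k)=E_1(x_k)\ge E_{\tau_k}(x_{k-1})\ge\dots\ge E_q(x_0)$. Now apply (5). ∎

## B Proof of Theorem 2

Fix a round. Let $h$ be the restriction of $f_t$ to $V_t$, with $\psi$ and $E_s$ as above. We allow $\mu=0$, in which case $\nu=0$ and $\tilde g_t=\bar g_t$. If $\mu>0$, then $\psi^*=h^*-\frac12\|\cdot\|^2$ is convex and $1/\mu$-smooth, so $\psi$ is $\mu$-strongly convex.

**Lemma 1.** *We have $\|\tilde g_t\|\le G$ and, for every $x\in V_t$,*
$$h(w_t)\le E_{1/\vartheta}(x)+\langle\tilde g_t,v_0-x\rangle-\tfrac\nu2\|v_0-x\|^2 .$$

*Proof.* Fix $u\in\operatorname{dom}\psi$. Apply the subgradient inequality for $g_i\in\partial\psi(z_i)$ at $z_{i-1}$ and at $u$, omitting the term with $\Omega_0=0$. This gives
$$\begin{aligned}
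&\Omega_i\psi(z_i)-\Omega_{i-1}\psi(z_{i-1})-\omega_i\psi(u)+\tfrac{\mu\omega_i}2\|z_i-u\|^2\\
&\quad\le\langle g_i,\Omega_iz_i-\Omega_{i-1}z_{i-1}-\omega_iu\rangle
=\omega_i\langle g_i,v_{i-1}-u\rangle-\Omega_i\|g_i\|^2\\
&\quad=\tfrac12\|v_{i-1}-u\|^2-\tfrac12\|v_i-u\|^2+(\tfrac12\omega_i^2-\Omega_i)\|g_i\|^2 .
\end{aligned}\tag{6}$$
The last coefficient is $0$ for $i\le N$ and $-\vartheta^2/2$ for $i=N+1$. Also $h(w_t)=\psi(z_{N+1})+\frac12\|g_{N+1}\|^2$ and $v_{N+1}=v_0-\vartheta^2\bar g_t$. Sum (6), divide by $\vartheta^2$, and use Jensen's inequality:
$$\begin{aligned}
h(w_t)&\le\psi(u)+\langle\bar g_t,v_0-u\rangle-\tfrac{\vartheta^2}2\|\bar g_t\|^2-\tfrac\mu2\|\bar z-u\|^2\\
&=\psi(u)+\frac{\|x-u\|^2}{2\vartheta^2}+\langle\bar g_t,v_0-x\rangle-\frac{\|x-u-\vartheta^2\bar g_t\|^2}{2\vartheta^2}-\frac\mu2\|\bar z-u\|^2 .
\end{aligned}$$
Put $y=\bar z+\vartheta^2\bar g_t$. By Cauchy–Schwarz, the last two terms sum to at most
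$$-\tfrac\nu2\|x-y\|^2\le-\tfrac\nu2\|v_0-x\|^2+\nu\langle v_0-y,v_0-x\rangle .$$
Since $\tilde g_t=\bar g_t+\nu(v_0-y)$, minimizing over $u$ proves the inequality.

By induction, $\|v_i-v_0\|$ and $\|z_i-v_0\|$ are at most $\Omega_iG$. Hence $\|\tilde g_t\|\le(1-\nu\vartheta^2)G+\nu\vartheta^2G=G$. ∎

We can now justify the value of $G$ given in Section 5. Summing (6) with $u$ a minimizer of $h$ shows that $\|v_i-u\|\le\|v_0-u\|$. Gradient steps of size 1 and convex combinations preserve this bound, so it holds for every $x_i$. Thus $\|g_i\|\le\|v_0-u\|\le2R+D$ for the minimizer $u$ closest to $\theta$.

**Parts (a) and (b).** Let $x=P_t\theta$. Theorem 1 gives $f_t(\mathcal Alg_t(\theta))\ge E_q(x)$. If $q\vartheta\ge1$, then $E_{1/\vartheta}\le E_q$.

Otherwise, let $u$ attain $E_q(x)$. Comparing $u$ with any minimizer $u^*$ of $\psi$ shows that $\|x-u\|\le\|x-u^*\|\le\|\theta-u^*\|$. Hence
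$$E_{1/\vartheta}(x)\le E_q(x)+\tfrac12(\vartheta^{-2}-q^2)D_t(\theta)^2 .$$
Since $\tilde g_t\in V_t$, Lemma 1 gives in both cases
$$f_t(w_t)-f_t(\mathcal Alg_t(\theta))\le\tfrac12[\vartheta^{-2}-q^2]_+D_t(\theta)^2+\langle\tilde g_t,\theta_t-\theta\rangle-\tfrac\nu2\|P_t(\theta_t-\theta)\|^2. \tag{7}$$

Take $\nu=0$ and comparators $\phi_t\in\mathcal B$ of path length at most $\mathcal P$. As in [23],
$$\sum_t\langle\bar g_t,\theta_t-\phi_t\rangle\le\sum_t\frac{\|\theta_t-\phi_t\|^2-\|\theta_{t+1}-\phi_t\|^2}{2\alpha}+\frac{\alpha G^2T}2\le\frac{R^2+4R\mathcal P}{2\alpha}+\frac{\alpha G^2T}2. \tag{8}$$
Summing (7) with $\theta=\phi_t$ proves (a) and (b).

**Part (c).** Sum (7) and use the standard telescoping for the update (3) [24], noting that $M_t-P_t=M_{t-1}$ and $M_0=I$. This gives
$$\mathrm{Regret}_T(\theta)\le\frac{\nu R^2}2+\frac1{2\nu}\sum_t\tilde g_t^\top M_t^{-1}\tilde g_t .$$
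Let $\lambda_{t,1}\ge\lambda_{t,2}\ge\dots$ be the eigenvalues of $P_tM_t^{-1}P_t$ on $V_t$. There are at least $d-m$ of them. Each lies in $[1/(t+1),1)$, because $P_t\prec M_t\preceq(t+1)I$. Therefore
$$\log\frac{\det M_t}{\det M_{t-1}}=-\sum_j\log(1-\lambda_{t,j})\ge\lambda_{t,1}+(d-m-1)\log\frac{t+1}t .$$
Since $\det M_T\le(T+1)^d$, summation gives $\sum_t\lambda_{t,1}\le(m+1)\log(T+1)$. Finally, $\tilde g_t^\top M_t^{-1}\tilde g_t\le G^2\lambda_{t,1}$, $\nu\le\mu$ and $1/\nu=1/\mu+\vartheta^2$. ∎

**Proof of Corollary 2.** The priors $\theta_t$ are those of the noiseless algorithm. By Jensen's inequality, noise does not lower the comparator's expected loss. By smoothness, it raises the learner's expected loss by at most $\frac\beta2(\frac3{2\beta})^2\frac{\sigma^2}n$ per round. Apply Theorem 2(a). ∎

## C Proof of Theorem 3

Each task has a visible part that is hard for $N$ oracle calls. It also has a hidden part, active only in certain directions, that guides the comparator to the optimum.

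### C.1 The construction

Define $b_{N+1}=\vartheta/(2\vartheta-1)$ and $c_{N+1}^2=1/(2\vartheta-1)$. For $j=N,\dots,1$, define
$$b_j=\frac{2a_j}{2a_j-1}b_{j+1},\qquad c_j^2=\frac{b_j}{2a_j(1+\delta)},$$
with all $c_j>0$. These are Drori's constants [15], rescaled and given a small margin. Put $Z^2=\sum_{j\le N+1}b_j^2/c_j^2$.

Induction using (1) gives $\sum_{i\le j}2a_ib_i=4a_j^2b_{j+1}$. Also $b_{N+1}^2/c_{N+1}^2=\vartheta b_{N+1}$ and $(4a_N^2+\vartheta)b_{N+1}=\vartheta^2$. Consequently,
$$b_j-c_j^2>b_{j+1}\ \ (j\le N),\qquad b_{N+1}-\tfrac12c_{N+1}^2=\tfrac12,\qquad Z^2\le(1+\delta)\vartheta^2. \tag{9}$$
Moreover $c_j\le b_j/c_j\le Z$ for all $j$.

Write a point as $x=(z,s,y)\in\mathbb R^{(N+1)n}\times\mathbb R^{d'}\times\mathbb R$, and let $A_tx=y$. Split $z$ into $N+1$ blocks of length $n$. Let $e_j$ be a uniformly random standard basis vector of block $j$, chosen independently for each $j$. Set
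$$\ell_j(x)=b_j+c_j\langle e_j,z\rangle,\qquad z^*=-\sum_j\frac{b_j}{c_j}e_j .$$
Then $\|z^*\|=Z$, and every $\ell_j$ vanishes when $z=z^*$.

Fix numbers $L\ge2Z$ and $\kappa,\rho>0$. Let $\chi(z,y)\le L(L+\|z\|+|y|)$ be a convex function, which may depend on $z^*$. For a finite set $S$ of unit vectors in $\mathbb R^{d'}$, define
$$W(x)=L(L+\|z\|+|y|)+\kappa\big(\tfrac12\|s\|-\rho\big),\qquad H(x)=\chi(z,y)+\kappa\big(\max_{\xi\in S}\langle\xi,s\rangle-\rho\big),$$
$$\Psi_j=\max\{0,\ell_1,\dots,\ell_j,W\},\qquad\Psi=\max\{\Psi_{N+1},H\}.$$
Let $F(x)=\min_u\{\Psi(u)+\frac12\|x-u\|^2\}$, and define $F_j$ from $\Psi_j$ in the same way. These envelopes are convex, nonnegative and 1-smooth. We call the minimizer $u$ the proximal point of $x$; the gradient of the envelope at $x$ is $x-u$.

We use the following observation repeatedly.

(∗) *If one convex function dominates another, and they agree at the smaller one's proximal point of $x$, then their envelopes have the same value and gradient at $x$.*

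**Lemma 2.** *Let $n$ be large in terms of $N,\delta,L,\kappa,\rho$. If an algorithm learns about the $e_j$ only through $N$ calls to $F_{N+1}$, then its output $w$ satisfies $F_{N+1}(w)\ge(1-\delta)/2$ with probability at least $1-\delta$.*

*Proof.* We have $W\ge L\|z\|-\kappa\rho$ and $\ell_j\le b_1+Z\|z\|$. Also $F_{N+1}\ge W-\frac12\operatorname{Lip}(W)^2$. So there is $B>L$ such that $\|z\|\ge B-L$ implies both $W\ge\max_j\ell_j$ and $F_{N+1}\ge\frac12$. Choose $\zeta>0$ with
$$2L\zeta\le\min\Big\{\delta,\ \min_{j\le N}(b_j-c_j^2-b_{j+1})\Big\}.$$
Say that a point *exposes* $e_i$ if $\|z\|\le B$ and $|\langle e_i,z\rangle|>\zeta$. A point independent of $e_i$ does so with probability at most $B^2/(\zeta^2n)$.

Simulate the algorithm, answering its $j$th query $x_j$ with $F_j$. Let $u_j$ be the proximal point of $x_j$ for $\Psi_j$, and let $x_{N+1}$ be the output. Then $x_j$ is independent of $e_j$, and $u_j$ is independent of $e_i$ for $i>j$. For large $n$, with probability at least $1-\delta$, no $x_j$ exposes $e_j$ and no $u_j$ exposes an $e_i$ with $i>j$. Assume this event.

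We claim that $\Psi_{N+1}(u_j)=\Psi_j(u_j)$. If the $z$-part of $u_j$ has norm at least $B-L$, this follows from the choice of $B$. Otherwise the $z$-part of $x_j$ has norm at most $B$, since $\Psi_j$ is $L$-Lipschitz in $z$.

In that case, recall that $x_j-u_j$ is a convex combination of subgradients of the pieces of $\Psi_j$ at $u_j$. If $\langle e_j,u_j\rangle<0$, each of these subgradients has $e_j$-component at most $c_j$. Whatever the sign, therefore, $\langle e_j,u_j\rangle\ge-\zeta-c_j$. For $i>j$ we obtain
$$\ell_j(u_j)\ge b_j-c_j^2-L\zeta\ge b_{j+1}+L\zeta\ge\ell_i(u_j),$$
which proves the claim.

By (∗), the simulation agrees with the real run. If the output has $\|z\|>B$, its value is at least $\frac12$. Otherwise (9) gives
$$F_{N+1}(w)\ge\ell_{N+1}(w)-\tfrac12c_{N+1}^2\ge\tfrac12-L\zeta\ge\tfrac{1-\delta}2 .\qquad∎$$

### C.2 Hiding the initialization

There is a set $\Xi$ of $\lfloor e^{d'/256}\rfloor$ unit vectors in $\mathbb R^{d'}$ with pairwise inner products at most $1/8$. Indeed, for normalized random sign vectors, each pair fails with probability at most $e^{-d'/128}$.

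For any $s$, at most seven $\xi\in\Xi$ satisfy $\langle\xi,s\rangle>\|s\|/2$. To see this, suppose $l\ge1$ of them do. Their sum has squared norm greater than $l^2/4$ and at most $l+l^2/8$, so $l<8$.

Let $F^{(t)}$ be the function $F$ built from fresh independent vectors $e_j$ and a set $S_t$. The sets are chosen as follows.

- In case (I), put $J=\lceil7N/\delta\rceil$ and index $J^T$ vectors of $\Xi$ by the words in $\{1,\dots,J\}^T$. Draw one of them, $\xi^*$, uniformly. Let $S_t$ consist of those whose word has the same $t$th letter as that of $\xi^*$.
- In case (II), draw $\xi^*$ uniformly from $\Xi$ and let $S_t=\{\xi^*\}$.

For small enough $c$ and $d\ge1/c$, we have $d'\ge d/2$, $J^{cd}\le|\Xi|$ and $7e^{cd}\le\delta|\Xi|$. In both cases $\xi^*\in S_t$ for all $t$.

**Lemma 3.** *For every $c$-restricted learner with budget $N$ and every $t$, we have $\mathbb E\,F^{(t)}(w_t)\ge(1-3\delta)/2$.*

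*Proof.* In case (I), condition on the earlier tasks and on the learner's randomness. The $t$th letter is still uniform. Run round $t$ with the oracle for $F^{(t)}_{N+1}$; this run is independent of that letter. With probability at least $1-7N/J\ge1-\delta$, each of its $N$ proximal points satisfies $\max_{\xi\in S_t}\langle\xi,s\rangle\le\|s\|/2$. Then $H\le W$ at these points, so by (∗) this run is the real one.

In case (II), run the entire interaction with the oracles for the functions $F^{(t)}_{N+1}$. This run is independent of $\xi^*$. By the same argument, it is the real one with probability at least $1-7e^{cd}/|\Xi|\ge1-\delta$.

In either case Lemma 2 applies to round $t$ of the substitute run. Since $F^{(t)}\ge F^{(t)}_{N+1}\ge0$, we get $\mathbb E\,F^{(t)}(w_t)\ge(1-2\delta)(1-\delta)/2\ge(1-3\delta)/2$. ∎

### C.3 The comparator

Take $f_t=F^{(t)}$ with
$$\chi=Z\|z-z^*\|,\qquad L=2Z,\qquad\kappa=\sqrt\delta\,Z,\qquad\rho=12Z/\sqrt\delta .$$
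These losses are $3Z$-Lipschitz. Define
$$\theta=(0,(\rho+\kappa)\xi^*,0),\qquad u^*=(z^*,\rho\xi^*,0).$$
The point $\theta$ is the same in every round, and $\|\theta\|\le13Z/\sqrt\delta$.

At $u^*$, the functions $\ell_j$, $W$ and $H$ all vanish. Hence $u^*$ minimizes $\Psi$ and $F$. Moreover, $\partial\Psi(u^*)$ contains both $0$ and
$$\theta-u^*=(-z^*,\kappa\xi^*,0)\in\partial H(u^*).$$
So every $x$ on the segment from $u^*$ to $\theta$ has proximal point $u^*$. On this segment, $F(x)=\frac12\|x-u^*\|^2$ and $\nabla F(x)=x-u^*$.

The segment is fair, and step $i$ of the comparator multiplies $x-u^*$ by $\tau_i$. Its loss is therefore $q^2D^2/2$, where
$$D^2=\|\theta-u^*\|^2=(1+\delta)Z^2\le(1+\delta)^2\vartheta^2 .$$
By Lemma 3,
$$\frac{\mathbb E\,\mathrm{Regret}_T(\theta)}T\ge\frac{1-3\delta}2-\frac{q^2D^2}2\ge\frac{D^2}2\Big(\frac{1-5\delta}{\vartheta^2}-q^2\Big).$$
Some realization of the tasks and of $\theta$ attains this bound. The rescaling $f(x)\mapsto a^2f(x/a)$ gives any prescribed $D$. ∎

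## D Proof of Theorem 4

### D.1 Part (a)

Fix a round, drop the index $t$, and put $\Gamma=a_N^2$.

*The learner.* Let $l_i$ be the linearization of $f$ at the point $x_i$ of (4). For $u\in C$, smoothness, convexity and the optimality of $v_i$ give
$$\begin{aligned}
a_i^2f(u_i)&\le a_{i-1}^2l_i(u_{i-1})+a_il_i(v_i)+\tfrac12\|v_i-v_{i-1}\|^2\\
&\le a_{i-1}^2f(u_{i-1})+a_if(u)+\tfrac12\|v_{i-1}-u\|^2-\tfrac12\|v_i-u\|^2 .
\end{aligned}$$
Projection onto $C$ preserves the $V$-component, so $Pv_N=v_0-\Gamma\bar g$. Sum over $i$ with $u=z+y$, where $z\in V$ and $y\in K$. The $V^\perp$-components contribute at most $r^2/2$. Hence, for every $\theta$,
$$\begin{aligned}
f(w_t)&\le f(z+y)+\langle\bar g,v_0-z\rangle-\frac\Gamma2\|\bar g\|^2+\frac{r^2}{2\Gamma}\\
&\le f(z+y)+\frac{\|z-P\theta\|^2+r^2}{2\Gamma}+\langle\bar g,\theta_t-\theta\rangle .
\end{aligned}\tag{10}$$

*The comparator.* Write its iterates as $z_i+y_i$ with $z_i\in V$ and $y_i\in K$, so that $z_0=P\theta$. Let $h(z)=f(z+y_k)$ on $V$.

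Define $z'_k=z_k$. Going backwards, let $z'_{i-1}$ be the point that step $i$, applied to $h$, sends to $z'_i$. For a proximal step this point is $z'_i+\eta_i\nabla h(z'_i)$. For a gradient step it is the fixed point of the contraction $z\mapsto z'_i+\eta_i\nabla h(z)$.

Put $\Delta_i=\|z_i-z'_i\|$. Since $\|y_i-y_k\|\le2r$, the two kinds of step give
$$\Delta_{i-1}\le\Delta_i+\eta_i(\Delta_i+2r)\quad\text{(proximal)},\qquad\Delta_{i-1}\le\Delta_i+\eta_i(\Delta_{i-1}+2r)\quad\text{(gradient)}.$$
In both cases $\Delta_{i-1}+2r\le(\Delta_i+2r)/\tau_i$. Thus $\Delta_0\le2r(1/q-1)$.

Put $\gamma=q^{-2}-1$. By Theorem 1, some $z\in V$ satisfies
$$h(z)+\frac{\|z-z'_0\|^2}{2\gamma}\le h(z_k)=f(\mathcal Alg(\theta)).$$
The assumption on $N$ gives $\Gamma\ge2\gamma$. By Cauchy–Schwarz,
$$\frac{\|z-P\theta\|^2}{2\Gamma}\le\frac{\|z-z'_0\|^2}{2\gamma}+\frac{\Delta_0^2}{2(\Gamma-\gamma)}\le\frac{\|z-z'_0\|^2}{2\gamma}+\frac{\Delta_0^2}\Gamma .$$
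Use (10) with $y=y_k$, and note that $\Delta_0^2+r^2/2\le4r^2/q^2$. We obtain
$$f(w_t)-f(\mathcal Alg(\theta))\le\frac{4r^2}{q^2\Gamma}+\langle\bar g,\theta_t-\theta\rangle .$$
Now apply (1) and (8). ∎

### D.2 Part (b)

Write $\eta=\eta_1$. Use the construction of Appendix C with $\delta=1/20$ and
$$\kappa=Z/\eta,\qquad\epsilon=r=\sqrt2\,\kappa,\qquad L=2r,\qquad\rho=16r^2/\kappa,$$
$$\chi(z,y)=-\tfrac1\eta\langle z^*,z-z^*\rangle+r(y+r).$$
This $\chi$ satisfies the required upper bound. Let $f_t(x)=F^{(t)}(x)+py$, which is $(4r/\eta)$-Lipschitz. The added linear term is known to the learner, so Lemma 3 still applies. Define
$$\theta=(0,(\rho+\eta\kappa)\xi^*,r),\qquad w^*=(z^*,\rho\xi^*,-r),\qquad g=(-z^*/\eta,\kappa\xi^*,r).$$
Both $\theta$ and $w^*$ are fair, and $\|\theta\|\le24r$.

Consider the point
$$u=\theta-g=\big(z^*/\eta,\ (\rho-(1-\eta)\kappa)\xi^*,\ 0\big).$$
Here $\ell_j(u)=b_j(1-1/\eta)<0$ and $W(u)\le8r^2-\kappa\rho/2=0$, while
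$$H(u)=r^2-(1-\eta)(Z^2/\eta^2+\kappa^2)=\eta r^2>0 .$$
Thus $g\in\partial H(u)=\partial\Psi(u)$, and so $\nabla F(\theta)=g$. Since $\eta(r+p)=2r$, it follows that
$$\theta-\eta\nabla f_t(\theta)=w^* .$$

At $w^*$ we have $\ell_j=H=0$ and $W\le0$, so $F(w^*)=0$. As $F\ge0$ and $p>0$, the point $w^*$ minimizes $f_t$ on $C_t$. All later comparator steps therefore stay there.

For any deployed point $w_t$ with last coordinate $y_t$,
$$f_t(w_t)-f_t(w^*)=F^{(t)}(w_t)+p(y_t+r)\ge F^{(t)}(w_t)-p(|y_t|-r).$$
By (9), $\eta^2r^2=2Z^2\le2.1\,\vartheta^2$. Lemma 3 then gives
$$\mathbb E\,F^{(t)}(w_t)\ge0.425\ge\frac{\eta^2r^2}{5\vartheta^2}.$$
Sum over $t$, fix a realization, and rescale to the prescribed $r$. ∎

### D.3 Part (c)

Fix a round and define $h(z)=\min_{y\in K}f(z+y)$ on $V$. This function is convex and $G$-Lipschitz. At each $z$ it is touched from above by the 1-smooth function $f(\cdot+y)$, where $y$ is any minimizer. Hence $h$ is 1-smooth and $\nabla h(z)=P\nabla f(z+y)$.

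Let the comparator return $z_1+y_1$. Then $z_1$ is an exact proximal step from $P\theta$ for the function $f(\cdot+y_1)$, which dominates $h$. The right side of Theorem 1 is monotone in the function. Therefore $f(\mathcal Alg(\theta))\ge E_q(P\theta)$, where $E_q$ is formed from $h$.

Choose $N_0$ with $q\vartheta_{N_0}\ge1$. An exact run of the inner loop of Algorithm 1 on $h$, with $N=N_0$, would return $w$ and $\bar g$ such that
$$h(w)-f(\mathcal Alg(\theta))\le\langle\bar g,\theta_t-\theta\rangle .$$

Since $m=1$, the set $K$ is a segment. For any $z$, bisection finds a point within distance $\zeta$ of a minimizing $y$ using $O(\log(2+r/\zeta))$ oracle calls. This yields $\nabla h(z)$ up to an error of $\zeta$.

Run the inner loop with these approximate gradients. It has $N_0+1$ steps and $\nabla h$ is 1-Lipschitz. Its outputs $w'$ and $\bar g'$ are therefore within $\Lambda\zeta$ of $w$ and $\bar g$, where $\Lambda$ depends only on $N_0$. Also $\|\bar g'\|\le G$.

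Deploy $w_t=w'+y'\in C$, where $y'$ is found by bisection at $w'$, and update the prior with $\bar g'$. Then
$$f(w_t)-f(\mathcal Alg(\theta))\le\langle\bar g',\theta_t-\theta\rangle+\big(G(\Lambda+1)+2R\Lambda\big)\zeta .$$
Choose $\zeta$ so that the last term equals $1/T$. Each round then takes $O(\log T)$ calls, and (8) completes the proof. ∎
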